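# How Many Tariffs Does It Take to Beat Logarithmic Regret in Feature-Based Pricing?

Claude

*Autonomous unpublished manuscript*

A seller prices $T$ products whose values are an unknown, noiseless linear function of $d$ features. The ellipsoid algorithm of Cohen, Lobel and Paes Leme has regret $O(d^2\ln T)$, and its prices are linear in the features up to a negligible error. Later algorithms have doubly logarithmic regret and far more complicated prices. We quantify this trade-off for a seller who publishes a menu of at most $k$ affine tariffs in each period. An adversary sees the menu and picks a product, which is offered at the cheapest tariff. For $d\ge3$ and $T\ge d^4$, we prove that the minimax regret is $\Theta(d\ln T)$ whenever $k\le d\,e^{d/\ln T}$, even if the seller randomizes. At polynomial horizons, a menu of nearly exponential size is thus no better in order than a single tariff. If also $T\ge d^d$, the minimax regret is
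$$\Theta\Big(\frac{d\ln T}{\ln(2+k/d)}+d\ln\ln T\Big)$$
for every $k$. For all $k$ and all $T\ge d^4$, our bounds agree within a factor $O(\ln d)$.

*Key words:* contextual pricing, lower bounds, menu size, entropic barrier

## 1. Introduction

Many firms announce how they will price a product before they know which product will be requested. A carrier publishes rates per mile and per pound, and a cloud provider publishes rates per processor and per gigabyte. Often several such tariffs are offered, and the customer takes the cheapest. We ask how quickly a firm that prices in this way can learn what its features are worth.

Our starting point is the model of Cohen et al. (2020). Their EllipsoidPricing algorithm has regret $O(d^2\ln T)$, and they ask whether the gap to an $\Omega(d\ln\ln T)$ lower bound can be closed. Liu et al. (2021) nearly closed it, with regret $O(d\ln\ln T+d\ln d)$. This improvement gave up a property of the original algorithm. Every price charged by EllipsoidPricing is extremely close to the product's value under the center of the current ellipsoid, so the algorithm effectively uses one tariff. The doubly logarithmic algorithms solve a separate geometric problem for each product.

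Our main result, Theorem 1, shows that no short menu can recover this improvement. Write $\kappa=\ln(2+k/d)$. For $d\ge3$ and $T\ge d^4$, every seller who publishes at most $k$ tariffs per period has regret
$$\Omega\Big(\min\Big\{d\ln T,\ \frac{d(d+\ln T)}{\kappa}\Big\}\Big).$$
The seller may randomize and may use unlimited memory and computation. The bound tolerates small departures from the menu, enough to cover EllipsoidPricing itself when $T\ge16d^4$. The logarithmic dependence on $T$ in Cohen et al. (2020) is therefore optimal for prices of their kind. To improve on $d\ln T$ by a large factor $f$, a menu needs $\kappa=\Omega(f(1+d/\ln T))$.

The proof rests on a conflict between two requirements. A rejection is very informative only if the price was near the bottom of the plausible range. For this to hold in every direction, the convex hull of the tariffs must contain a large central part of the seller's uncertainty. A polytope with few vertices can do so only if some vertices lie far from the center. But a distant tariff underprices some product so clearly that its sale reveals almost nothing. Nature can request such products until the distant tariffs are withdrawn.

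Theorem 2 shows that the lower bound is nearly sharp. The difficulty is that one menu must be aggressive in directions where little is known and cautious in directions where much is known. Our algorithm, MenuPricing, adds up barrier functions for several enlargements of the uncertainty set and takes its tariffs from the resulting Gibbs distribution. It is optimal up to a constant factor when $T\ge d^d$ and up to a factor $O(\ln d)$ otherwise.

## 2. Related Literature

**Contextual pricing and search.** Kleinberg and Leighton (2003) proved that the regret in one dimension is $\Theta(\ln\ln T)$. Lobel et al. (2018) gave a method with linear predictions that makes $O(d\ln(d/\epsilon))$ errors larger than $\epsilon$. Paes Leme and Schneider (2018) first obtained doubly logarithmic pricing regret in every dimension, and Liu et al. (2021) improved the dependence on $d$. For the absolute loss, Cosson et al. (2026) obtained the optimal rate $\sqrt d$. Lower bounds on the number of prediction errors do not bound pricing regret, since most errors can be made on the cheap side.

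**Committing before the context arrives.** The closest work in spirit is Gollapudi et al. (2021). They study cutting-plane games in which the query is fixed before the direction is known, and they use lists of recommendations to relax this commitment. Their loss is linear and has no counterpart of a lost sale. Xu and Wang (2022) use linear pricing policies as a benchmark, whereas we use them as a constraint. We know of no earlier bound relating pricing regret to the number of published tariffs.

**Menus.** Self-selecting tariffs are classical (Wilson 1993), and Balcan et al. (2020) study how to learn them from samples. Hart and Nisan (2019) measure the revenue lost by limiting a menu's size. In our model one tariff extracts all the revenue once the parameter is known, so size matters only for learning.

**Techniques.** We borrow several ideas. Enlarging the uncertainty set at doubly exponentially spaced radii is due to Liu et al. (2021). Using nets to fit a polytope between convex sets follows Clarkson (1993). Applying Šidák's inequality to polytopes with few vertices follows Gluskin (1989). The Gaussian observations in Section 5 are a discrete form of Eldan's (2013) stochastic localization.

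## 3. Model

Let $B$ be the Euclidean unit ball in $\mathbb R^d$. Nature fixes $\theta\in B$. In each period $t=1,\dots,T$, the seller publishes a *menu*
$$M_t(x)=\min_{1\le i\le k}\ (\beta_{t,i}+w_{t,i}'x)$$
together with a price function $P_t$ satisfying
$$|P_t(x)-M_t(x)|\le\omega:=\frac1{8\sqrt T}\qquad\text{for all }x\in B.$$
Nature sees both and chooses $x_t\in B$. The product has value $v_t=\theta'x_t$ and price $p_t=P_t(x_t)$. The seller observes $x_t$ and whether the product is sold, which happens when $p_t\le v_t$. The regret is
$$\sum_{t=1}^T\big(v_t-p_t\,I\{p_t\le v_t\}\big).$$

We call such a seller, randomized or not, a *$k$-tariff policy*. Let $\mathrm{Reg}(d,k,T)$ be the infimum over these policies of the worst-case expected regret. Showing the price function to nature matters only for randomized policies, since nature can simulate a deterministic one.

The allowance $\omega$ only strengthens the lower bound, and our algorithms use $P_t=M_t$. EllipsoidPricing, with its recommended threshold $d^2/T$, prices within $d^2/(2T)$ of a linear function. It is therefore a one-tariff policy when $T\ge16d^4$.

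Throughout, we assume $d\ge3$ and $T\ge d^4$, and we write
$$L=\ln T,\qquad \kappa=\ln(2+k/d),\qquad n=d-1.$$
All implied constants are absolute. The *uncertainty set* $K$ is the intersection of $B$ with the closed halfspaces given by past responses. The *width* of a set along $x$ is the length of its image under $y\mapsto y'x$.

## 4. A First Attempt: One or Two Features at a Time

### 4.1. What One Tariff Achieves

We begin with a baseline, which is a small variant of arguments in Lobel et al. (2018) and Gollapudi et al. (2021). It uses Grünbaum's inequality: a log-concave distribution gives mass at least $1/e$ to every closed halfspace containing its mean (see Lovász and Vempala 2007).

**Proposition 1.** $\mathrm{Reg}(d,1,T)=O(dL)$.

*Proof.* Let $\epsilon=1/T$, let $w$ be the centroid of $C=K+\epsilon B$, and publish the tariff $w'x-\epsilon$. After a rejection, the new set $C$ lies in $\{y:y'x\le w'x\}$, so it loses at least a $1/e$ fraction of its volume.

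After a sale, the new set lies in $\{y:y'x\ge w'x-2\epsilon\}$. Let $W$ be the width of $C$ along $x$. For $y$ uniform on $C$, the density of $y'x$ is at most $d/W$, because $C$ contains a double cone over each section. If $W\ge20d\epsilon$, the fraction of volume lost is at least $1/e-1/10>1/4$.

Since $\theta+\epsilon B\subseteq C\subseteq2B$, there are $O(dL)$ periods of these two kinds, each costing $O(1)$. Every other period costs at most $21d\epsilon$. ∎

### 4.2. The One-Dimensional Obstacle

All our lower bounds use
$$\theta=\tfrac1{\sqrt2}(1,z),\qquad x(u)=\tfrac1{\sqrt2}(1,u),\qquad z,u\in\mathbb R^n,\quad \|z\|\le\tfrac12,\quad\|u\|\le1.$$
The value is $(1+z'u)/2$. Every period has nonnegative regret, and every rejection costs at least $1/4$. To *present* $u$ is to choose the product $x(u)$. If nature finishes its plan early, it presents $0$ thereafter.

Nature draws $z$ at random before play begins, so a bound on expected regret also holds for some fixed $\theta$. Nature never uses the seller's random seed, but we may condition on that seed in the analysis.

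The first bound adapts Kleinberg and Leighton (2003) to our normalization and does not use the menu constraint.

**Proposition 2.** $\mathrm{Reg}(d,k,T)=\Omega\big(d\ln(L/\ln d)\big)$ *for every $k$.*

*Proof.* Draw the coordinates of $z$ independently and uniformly from $[0,1/d]$, and treat them one at a time. When the $i$-th coordinate vector is presented, the response compares $z_i$ with the threshold $2p_t-1$.

A phase starts with $z_i$ uniform on a known interval of length $1/N$, where initially $N=d$. Split this interval into $8N$ equal cells. Nature presents the $i$-th coordinate vector up to $N$ times. It ends the phase after a rejection. It also ends the phase, without presenting, if the published threshold lies in the cell of $z_i$. It then discloses the cell. Play depends on $z_i$ only through this cell, so the next phase starts with $8N^2$ in place of $N$.

Consider the $N$ thresholds that the seller would use if all offers were accepted.

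- If one exceeds the midpoint of the interval, then with probability at least $3/8$ the cell is in the lower half and contains no threshold. A rejection follows.
- If none does, then with probability $1/4$ the cell is in the top quarter, and each of the $N$ sales loses at least $1/(8N)$.

Each phase thus costs at least $1/32$ in expectation. In phase $j\ge0$ we have $8N=(8d)^{2^j}\le d^{3\cdot2^j}$. Hence $1+\lfloor\log_2(L/(4\ln d))\rfloor$ phases take at most $T^{3/4}$ periods. There is time to run them for all $n$ coordinates. ∎

### 4.3. Loose Menus

The remaining lower bounds are organized in *stages*. During a stage, nature chooses $u$ from a fixed coordinate subspace. The projection of $z$ on that subspace has the form
$$z^{\rm old}+\alpha\xi+z^{\rm new},\qquad \|z^{\rm new}\|\le2\alpha\delta,\qquad \alpha\delta\ge2\omega. \tag{1}$$
Here $z^{\rm old}$ has already been disclosed, $\xi$ is the unknown of this stage, and $z^{\rm new}$ is reserved for later stages. Define
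$$\varphi(u)=\big(2M_t(x(u))-1-u'z^{\rm old}\big)/\alpha.$$
This is a minimum of $k$ affine functions. By (1), if $u$ is presented then
$$\Big|\frac2\alpha(v_t-p_t)-\big(\xi'u-\varphi(u)\big)\Big|\le3\delta. \tag{2}$$

Given a ball with center $c$ and radius $\rho$ in the subspace, call the menu *loose* if some $u$ with $\|u\|\le1$ satisfies
$$\varphi(u)\le c'u-\rho\|u\|-4\delta.$$
We call this $u$ a *witness*.

**Lemma 1.**

*(a) If $u$ is a witness and $(\xi-c)'u\ge-\rho\|u\|$, then presenting $u$ produces a sale with regret at least $\omega$.*

*(b) A menu that is not loose determines vectors $q_1,\dots,q_k$ of norm at most $\rho$ with the following property. If $a$ is a unit vector and $a'(\xi-c)\ge\max_i a'q_i+8\delta$, then presenting $-a$ produces a rejection.*

*Proof.* In (a) we have $\xi'u-\varphi(u)\ge4\delta$, so (2) gives $v_t-p_t\ge\alpha\delta/2\ge\omega$.

For (b), write $\varphi(u)=\min_i(\beta_i+w_i'u)$. Neither $0$ nor a unit vector opposite to $w_i-c$ is a witness. Therefore
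$$\beta_i+4\delta>0,\qquad \|w_i-c\|<\rho+\beta_i+4\delta.$$
Let $q_i$ be the nearest point to $w_i-c$ of norm at most $\rho$. Then $\|w_i-c-q_i\|\le\beta_i+4\delta$, so $\varphi(u)\ge\min_i(c+q_i)'u-4\delta$ on the unit ball. At $u=-a$ this gives $\xi'u-\varphi(u)\le-4\delta$, and (2) gives $v_t<p_t$. ∎

Within a stage, nature presents a product only when (a) or (b) applies. This has two consequences. First, play does not depend on $z^{\rm new}$. Second, every period costs at least $\omega$.

If the horizon ends before the stages do with probability above $1/8$, the expected regret is at least $\sqrt T/64=\Omega(dL)$. This is at least the order of the bounds we seek from the stages. We may therefore assume that
$$\Pr(\text{the horizon ends before the stages do})\le1/8. \tag{3}$$

### 4.4. The Two-Dimensional Obstacle

**Proposition 3.** $\mathrm{Reg}(d,k,T)=\Omega(dS)$, *where* $S=\lfloor L/(4\ln(16k^2))\rfloor$.

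*Proof.* Let $\delta=1/(16k^2)$ and form $\lfloor n/2\rfloor$ disjoint pairs of coordinates. On each pair set
$$z=\frac1{2d}\sum_{j=0}^{S-1}\delta^j\xi_j,$$
where the $\xi_j$ are independent and uniform over $2k$ equally spaced unit vectors in the plane. Any unpaired coordinate is zero. Then $\|z\|\le1/2$. Each term defines a stage with $\alpha=\delta^j/(2d)$, and (1) holds because $\delta^S\ge T^{-1/4}$ and $d\le T^{1/4}$.

In each stage use the unit disc, so $c=0$ and $\rho=1$. While the menu is loose, nature presents a witness. Lemma 1(a) applies for every possible $\xi$, so the first menu that is not loose is independent of $\xi$.

Each nonzero $q_i$ of that menu makes an angle smaller than $\pi/(2k)$ with at most one candidate for $\xi$. With probability at least $1/2$, therefore,
$$\max_i\xi'q_i\le\cos\frac{\pi}{2k}\le1-\frac1{2k^2}=1-8\delta.$$
In that case nature presents $-\xi$ and obtains a rejection by Lemma 1(b). In either case it discloses $\xi$ and moves on. By (3), each stage yields at least $7/16$ rejections in expectation. ∎

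Proposition 3 leaves open the possibility that $d$ tariffs already save a factor $\ln d$. To rule this out, nature must use all the features together.

## 5. The Lower Bound in High Dimensions

**Theorem 1.** *For $d\ge3$, $T\ge d^4$ and $k\ge1$,*
$$\mathrm{Reg}(d,k,T)=\Omega\Big(\min\Big\{dL,\ \frac{d(d+L)}{\kappa}\Big\}+d\ln\frac{L}{\ln d}\Big).$$

The proof is in Section 5.3. It uses the parameters
$$m=\min\{L,n\},\qquad s=72\Big(5+\sqrt{20m(\kappa+7)/n}\Big).$$
We will show that the seller gains only $O(s^2)=O(1+\kappa m/n)$ units of information per rejection.

Propositions 2 and 3 will cover bounded $d$ and $\kappa=\Omega(d)$. In Lemmas 2 and 3 and in nature's strategy, we therefore assume that $d$ exceeds a large absolute constant and $\kappa/d$ is below a small one. These assumptions give
$$m\ge4\ln d,\qquad 10s^2\le m. \tag{4}$$

### 5.1. A Primer on Truncated Gaussians

Say that a distribution on $\mathbb R^n$ has *scale $r$* if it is a Gaussian with covariance $r^2I$ conditioned on a bounded convex set with nonempty interior. Let $g$ denote a standard Gaussian vector. We use three classical facts.

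- A distribution of scale $r$ has covariance at most $r^2I$ (Brascamp and Lieb 1976).
- A $\sigma$-Lipschitz function of $g$ exceeds its median by more than $t$ with probability at most $e^{-t^2/(2\sigma^2)}$. The same bound holds below the median (see Ledoux 2001).
- The probability that $g$ lies in an intersection of origin-symmetric slabs is at least the product of their probabilities (Šidák 1967).

Let $\xi$ have scale $r$ and mean $c$. Put $Y=(\xi-c)/r$ and $\Lambda(y)=\ln\mathbb Ee^{y'Y}$. Every exponential tilt of $Y$ has scale $1$, so the first fact gives
$$0\preceq\nabla^2\Lambda\preceq I,\qquad 0\le\Lambda(y)\le\|y\|^2/2. \tag{5}$$
In particular, $\mathbb Ee^{\|Y\|^2/4}=\mathbb Ee^{\Lambda(g/\sqrt2)}\le\mathbb Ee^{\|g\|^2/4}=2^{n/2}$. Markov's inequality gives, for each unit vector $u$,
$$\Pr\big(u'Y<-\sqrt{10m}\big)\le e^{-5m},\qquad \Pr\big(\|Y\|>\sqrt{10m}\big)\le2^{n/2}e^{-5m/2}.$$

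Let $\mathcal S$ be an intersection of at most $T$ halfspaces, each containing the ball with center $c$ and radius $r\sqrt{10m}$. Use the first bound and a union bound if $m=L$, and the second bound if $m=n$. In both cases,
$$\Pr(\xi\notin\mathcal S)\le e^{-2m}. \tag{6}$$

The geometric core of the argument is that $k$ points of this ball leave a substantial halfspace uncovered.

**Lemma 2.** *Suppose that $\mathbb E\|Y\|^2\ge n/4$ and $\|q_1\|,\dots,\|q_k\|\le\sqrt{10m}$. Then some unit vector $a$ satisfies*
$$\Pr\big(a'Y\ge\max_i a'q_i+2\big)\ge e^{-9s^2}.$$

We prove this lemma in Section 5.4.

### 5.2. Nature's Strategy

Let $G=\lfloor m/2\rfloor$ and $\delta=2^{-G/2}/(4\sqrt n)$. By (4), $\delta\ge e^{-m/2}$. Nature sets
$$z=\frac14\sum_{j=0}^{\lfloor L/m\rfloor-1}\delta^j\xi_j,$$
where the $\xi_j$ are independent and uniform on the unit ball of $\mathbb R^n$. Each term defines a stage with $\alpha=\delta^j/4$. We have $\|z\|\le1/2$, and (1) holds.

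Within a stage, nature keeps a *record* of information about the current $\xi$. The first entry is the noisy observation $\xi+g/\sqrt n$, after which the posterior of $\xi$ has scale $1/\sqrt n$. Let $r$, $c$ and $\Sigma$ denote the current scale, mean and covariance of the posterior. Nature repeatedly takes one of the following two steps.

**Refinement.** If $\operatorname{tr}\Sigma<nr^2/4$, nature records $\xi+rg$ for a fresh $g$. The scale becomes $r/\sqrt2$. No product is presented.

**Probe.** Otherwise, nature fixes the ball with center $c$ and radius $\rho=r\sqrt{10m}$ and proceeds as follows.

1. While the menu is loose, nature picks a witness $u$. If $(\xi-c)'u\ge-\rho\|u\|$, it presents $u$. If not, it *abandons* the stage.
2. Once the menu is not loose, nature takes the $q_i$ from Lemma 1(b) and obtains $a$ by applying Lemma 2 to the points $q_i/r$. It uses the posterior from the start of the probe.
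3. If $a'(\xi-c)\ge\max_i a'q_i+2r$, nature presents $-a$ and the probe is a *hit*. Otherwise it presents nothing and the probe is a *miss*.

The stage is *completed* after $G$ refinements. When it is completed or abandoned, nature discloses $\xi$ and starts the next stage. Since $r\ge4\delta$ throughout, every hit is a rejection by Lemma 1(b).

For a probe, the record stores only its outcome: hit, miss, abandonment, or end of the horizon. Condition on the seller's seed and on everything before the stage. All witnesses presented are sold, so the sequence of witnesses in a probe, absent abandonment, is determined by the earlier record. Abandonment is then the event that $\xi$ lies outside a known set $\mathcal S$ of the kind in (6).

A hit or a miss restricts the posterior to the intersection of $\mathcal S$ with a halfspace. The posterior therefore still has scale $r$. Nature can compute it from the menus it has seen, without knowing the seed.

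### 5.3. Regret Analysis

**Lemma 3.** *Under (3), the expected number $H$ of hits in each stage is $\Omega(nm/s^2)$.*

*Proof.* We may assume $H\le nm$. We bound from both sides the mutual information $\mathcal I$ between $\xi$ and the final record, conditional on the seed and on everything before the stage.

Consider a probe that, absent abandonment, would reach step 2 within the horizon. By Lemma 2, (4) and (6), its conditional probability $p$ of a hit satisfies
$$p\ge e^{-9s^2}-e^{-2m}\ge e^{-10s^2}.$$
Its probability of abandonment is at most $e^{-2m}\le e^{-m}p$. The entropy of its outcome is therefore at most $2p\ln(e/p)\le22s^2p$.

The expected sum of these values of $p$ is $H$. In particular, the expected number of probes is finite. At most one further probe would run out the horizon in step 1. Its entropy is below $1$, and its probability of abandonment is at most $e^{-2m}$.

A Gaussian observation with noise variance $r^2$ carries information at most
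$$\tfrac12\ln\det(I+\Sigma/r^2)\le\frac{\operatorname{tr}\Sigma}{2r^2}.$$
This is at most $n/2$ for the first observation and at most $n/8$ for each refinement. By the chain rule,
$$\mathcal I\le\frac n2+\frac{nG}8+22s^2H+1. \tag{7}$$

The stage is abandoned with probability at most $e^{-m}(H+1)\le1/8$, by (4) and because $d$ is large. Together with (3), this shows that it is completed with probability at least $3/4$.

The unit ball contains a cube of side $2/\sqrt n$, so the prior has differential entropy at least $n\ln(2/\sqrt n)$. On completion, the posterior has covariance at most $(2^{-G}/n)I$, and hence entropy at most $\frac n2\ln(2\pi e\,2^{-G}/n)$. The difference is at least $n(G/3-1)$. On every other outcome the difference is nonnegative, since the uniform prior has maximal entropy on the ball. Thus
$$\mathcal I\ge\frac{nG}4-\frac{3n}4. \tag{8}$$
Comparing (7) and (8) gives $22s^2H\ge nG/8-5n/4-1=\Omega(nm)$. ∎

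*Proof of Theorem 1.* The second term is Proposition 2. For the first, suppose that $d$ is large and $\kappa/d$ is small. Summing Lemma 3 over the $\lfloor L/m\rfloor$ stages gives regret
$$\Omega\Big(\frac{nL}{1+\kappa m/n}\Big)=\Omega\Big(\min\Big\{nL,\ \frac{n\max\{n,L\}}{\kappa}\Big\}\Big),$$
as required.

In the remaining cases $\kappa=\Omega(d)$; for bounded $d$ this follows from $\kappa\ge\ln2$. Then $\ln(16k^2)=O(\kappa)$ and $d(d+L)/\kappa=O(d+dL/\kappa)$. Propositions 2 and 3 together give regret $\Omega(d(1+S))=\Omega(d+dL/\kappa)$. ∎

### 5.4. Back to the Uncovered Halfspace

*Proof of Lemma 2.* Let $f=\sqrt{2\Lambda}$. By (5),
$$0\le\Lambda\big(y-\nabla\Lambda(y)\big)\le\Lambda(y)-\|\nabla\Lambda(y)\|^2/2.$$
Hence $\|\nabla\Lambda\|\le f$, and $f$ is $1$-Lipschitz.

Put $\sigma=s/\sqrt n$, so that $\sigma^2\le1/10$ by (4). Let $y=\sigma g$, and let $f_0$ be a median of $f(y)$. Jensen's inequality gives
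$$\mathbb Ee^{f(y)^2/2}=\mathbb Ee^{\sigma^2\|Y\|^2/2}\ge e^{s^2/8}.$$
On the other hand, $f^2/2\le f_0^2+(f-f_0)_+^2$, and concentration gives
$$\mathbb Ee^{(f(y)-f_0)_+^2}\le1+\int_0^\infty e^{t-t/(2\sigma^2)}\,dt\le2.$$
Thus $f_0^2\ge s^2/8-\ln2\ge s^2/9$, since $s\ge360$. A second use of concentration yields $\Pr(f(y)<s/6)\le e^{-n/72}$. Also $\Pr(\|y\|>2s)\le2^{n/2}e^{-n}\le e^{-n/2}$.

Let $h=\sqrt{20m(\kappa+7)/n}$, so that $s=72(5+h)$. For each $i$, the Gaussian tail bound gives $\Pr(|y'q_i|>sh)\le e^{-\kappa-7}$. By Šidák's inequality and $ke^{-\kappa}\le d\le2n$,
$$\Pr\big(|y'q_i|\le sh\text{ for all }i\big)\ge(1-e^{-\kappa-7})^k\ge e^{-n/250}.$$
For large $n$, this exceeds $e^{-n/72}+e^{-n/2}$. We can therefore fix $y\ne0$ with
$$\|y\|\le2s,\qquad\Lambda(y)\ge s^2/72=5s+sh,\qquad\max_i|y'q_i|\le sh.$$

The Paley–Zygmund inequality, applied to $e^{y'Y}$, and (5) give
$$\Pr\big(y'Y\ge\Lambda(y)-\ln2\big)\ge\tfrac14e^{2\Lambda(y)-\Lambda(2y)}\ge\tfrac14e^{-8s^2}\ge e^{-9s^2}.$$
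On this event, $y'Y-\max_iy'q_i\ge4s\ge2\|y\|$. Take $a=y/\|y\|$. ∎

## 6. Menu Pricing

We now show that larger menus deliver nearly everything that Theorem 1 permits.

**Theorem 2.** *For $d\ge3$, $T\ge d^4$ and $k\ge1$, there is a deterministic $k$-tariff policy with $P_t=M_t$ whose regret is*
$$O\Big(\min\Big\{dL,\ \frac{d(L+d\ln d)}{\kappa}+d\ln(d+L)\Big\}\Big).$$

Proposition 1 gives the first bound. It also gives the second when $\kappa$ is bounded, so we assume that $\kappa$ exceeds a large absolute constant.

### 6.1. Tools from Convex Geometry

For a convex body $C\subset\mathbb R^d$, let
$$\Lambda_C(y)=\ln\int_Ce^{y'u}\,du,\qquad F_C(q)=\sup_y\big(y'q-\Lambda_C(y)\big).$$
The function $F_C$ is the *entropic barrier* of $C$. It can only increase when $C$ shrinks. We use the following facts.

**(i)** $F_C$ is a self-concordant barrier with parameter $d$ (Bubeck and Eldan 2019, Chewi 2023). For $q$ in the interior of $C$, the supremum is attained at $y=\nabla F_C(q)$. The distribution $\mu_{C,q}$ with density proportional to $e^{y'u}$ on $C$ has mean $q$ and covariance $\nabla^2F_C(q)^{-1}$.

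**(ii)** Parameters add when self-concordant barriers are added. If a barrier $F$ with parameter $\nu\ge1$ has minimizer $q^*$, every $q$ in its domain satisfies $(q-q^*)'\nabla^2F(q^*)(q-q^*)\le9\nu^2$ (Nesterov 2004, Section 4.2).

**(iii)** A log-concave density on the line with standard deviation $\sigma$ is bounded by $1/\sigma$ (Lovász and Vempala 2007).

**(iv)** For every distribution on $\mathbb R^d$ and every $\eta\in(0,1/2)$, some $O((d/\eta)\ln(1/\eta))$ points of its support meet every closed halfspace of mass at least $\eta$ (Haussler and Welzl 1987, Blumer et al. 1989).

### 6.2. The MenuPricing Algorithm

Let $\bar\kappa=\min\{\kappa,d+L\}$. Let $D=2^J$ be the least power of two with $D\ge d+\bar\kappa$, and put $\nu=2dD$. Define $b_j=\exp(-2^{j+3})$, so that $b_{j+1}=b_j^2$. For levels $j=0,\dots,J$, set
$$m_j=D/2^j,\qquad W_j=\begin{cases}b_{j+2}&j<J,\\ \min\{b_{J+2},1/T\}&j=J,\end{cases}\qquad \epsilon_j=\frac{W_jb_j}{36\nu}.$$
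The radii $\epsilon_j$ decrease with $j$.

In each period, the algorithm forms the sets $C_j=K+\epsilon_jB$ and the function
$$F=\sum_{j=0}^Jm_jF_{C_j}.$$
The $m_j$ are integers with sum below $2D$, so $F$ is a barrier for $C_J$ with parameter $\nu$. Let $q^*$ be its minimizer and $F^*=F(q^*)$. Let $\pi$ be the distribution with density $e^{-F}/Z$, where $Z=\int_{C_J}e^{-F}$. Finally, let
$$A=\{q:F(q)\le F^*+2D\}.$$

Apply (iv) to $\pi$ conditioned on $A$, with $\eta=e^{-\kappa/2}$. This requires $O(d\kappa e^{\kappa/2})$ points, which is at most $k=d(e^\kappa-2)$ for large $\kappa$. Call the points $q_i$. MenuPricing publishes
$$M_t(x)=\min_i q_i'x-2\epsilon_J.$$

### 6.3. Regret Analysis for MenuPricing

As $K$ shrinks, $Z$ never increases and $F^*$ never decreases. We charge rejections to the first potential and sales to the second.

**Lemma 4.** *Over the whole horizon, $\ln Z$ and $F^*$ each change by at most some $\Gamma=O\big(d(L+D\ln D)\big)$.*

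**Lemma 5.** *Each rejection decreases $\ln Z$ by at least $\bar\kappa/4$.*

**Lemma 6.** *Let $W$ be the width of $C_J$ along $x_t$. If the product is sold and $W\ge W_j$, then $F^*$ increases by at least $m_jb_j/2$.*

We first deduce the theorem from these lemmas.

*Proof of Theorem 2.* There are at most $4\Gamma/\bar\kappa$ rejections, each costing at most $1$. A sale costs at most $W+2\epsilon_J$, because $\theta$ and all the $q_i$ lie in $C_J$. The terms $2\epsilon_J$, and the sales with $W<W_J$, contribute $O(1)$ in total.

Assign every other sale to the least $j$ with $W\ge W_j$. Level $j$ receives at most $2\Gamma/(m_jb_j)$ sales. These have $W\le4$ if $j=0$, and $W<W_{j-1}=b_j^2$ otherwise. Their widths sum to at most
$$\frac{2\Gamma}{D}\Big(\frac4{b_0}+\sum_{j\ge1}2^jb_j\Big)=O(\Gamma/D).$$

Since $D\ge\bar\kappa$, the regret is $O\big(d(L+D\ln D)/\bar\kappa\big)$. If $\kappa\le d$, this is $O(d(L+d\ln d)/\kappa)$. Otherwise $D=O(\bar\kappa)$, and it is $O(dL/\kappa+d\ln(d+L))$. ∎

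*Proof of Lemma 4.* Taking $y=0$ gives $F_{C_j}\ge-\ln\operatorname{vol}(2B)$ everywhere. If $\|q-\theta\|\le\epsilon_J/2$, then $C_j$ contains the ball of radius $\epsilon_j/2$ about $q$. Jensen's inequality on that ball gives $F_{C_j}(q)\le-\ln\operatorname{vol}(\epsilon_jB/2)$.

These bounds hold in every period. They confine both $F^*$ and $\ln Z$ to intervals of length at most
$$\Gamma=d\ln(4/\epsilon_J)+d\sum_{j=0}^Jm_j\ln(4/\epsilon_j).$$
For $j<J$ we have $\ln(4/\epsilon_j)=O(2^j+\ln D)$. For the last level, $m_J=1$ and $\ln(4/\epsilon_J)=O(D+L)$. Summing proves the claim. ∎

*Proof of Lemma 5.* For $q\notin A$, convexity gives
$$e^{-F(q)}\le e^{-D}e^{-(F(q)+F^*)/2}\le e^{-D}e^{-F((q+q^*)/2)}.$$
Integrating shows that $\pi(A^c)\le2^de^{-D}\le e^{-\bar\kappa}$.

After a rejection, the new $C_J$ lies in the halfspace $\{q:q'x_t\le\min_iq_i'x_t-\epsilon_J\}$. This halfspace contains no $q_i$, so its $\pi$-mass is at most $e^{-\bar\kappa}+e^{-\kappa/2}\le e^{-\bar\kappa/4}$. Since $F$ does not decrease anywhere, the claim follows. ∎

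*Proof of Lemma 6.* For each level $l$, write $y_l=\nabla F_{C_l}(q^*)$ and $\mu_l=\mu_{C_l,q^*}$. Optimality of $q^*$ gives
$$\sum_lm_ly_l=0,\qquad F^*=-\sum_lm_l\Lambda_{C_l}(y_l). \tag{9}$$

We first show that the price is not too far in the tail of $\mu_j$. Let $q$ be the point $q_i$ that sets the price. By (i),
$$\mathrm{KL}(\mu_{C_l,q}\,\|\,\mu_l)=F_{C_l}(q)-F_{C_l}(q^*)-y_l'(q-q^*).$$
By (9), the sum of these nonnegative divergences with weights $m_l$ is $F(q)-F^*\le2D$. The divergence at level $j$ is therefore at most $2^{j+1}$.

Let $\mathcal H=\{u:u'x_t\le q'x_t\}$. Grünbaum's inequality gives $\mu_{C_j,q}(\mathcal H)\ge1/e$. Applying the data-processing inequality to the indicator of $\mathcal H$,
$$2^{j+1}\ge\frac1e\ln\frac1{\mu_j(\mathcal H)}-\ln2.$$
Hence $\mu_j(\mathcal H)\ge b_j$.

Next we show that the sale removes at least half of this guaranteed mass. Let $\sigma$ be the standard deviation of $u'x_t$ under $\mu_j$. Since $\nabla^2F\succeq\nabla^2F_{C_j}$, facts (i) and (ii) give $W\le6\nu\sigma$. Denote the updated sets by $\tilde C_l$. The set $\tilde C_j$ lies in $\{u:u'x_t\ge q'x_t-3\epsilon_j\}$. By (iii), its intersection with $\mathcal H$ has $\mu_j$-mass at most
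$$\frac{3\epsilon_j}{\sigma}\le\frac{18\nu\epsilon_j}{W_j}=\frac{b_j}2.$$
Thus $\mu_j(\tilde C_j)\le1-b_j/2$.

Finally, by (9), the new barrier at any point $u$ is at least
$$\sum_lm_l\big(y_l'u-\Lambda_{\tilde C_l}(y_l)\big)=F^*-\sum_lm_l\ln\mu_l(\tilde C_l)\ge F^*+m_jb_j/2.\qquad∎$$

### 6.4. Comparing the Bounds

**Corollary 1.** *Let $d\ge3$ and $T\ge d^4$.*

*(a) If $k\le d\,e^{d/\ln T}$, then $\mathrm{Reg}(d,k,T)=\Theta(d\ln T)$.*

*(b) If $T\ge d^d$, then for every $k$,*
$$\mathrm{Reg}(d,k,T)=\Theta\Big(\frac{d\ln T}{\ln(2+k/d)}+d\ln\ln T\Big).$$

*(c) For every $k$, Theorems 1 and 2 agree within a factor $O(\ln d)$.*

*Proof.* In (a), $\kappa\le\ln3+d/L$, so $d(d+L)/\kappa=\Omega(dL)$. In (b), $L\ge d\ln d$, so $\ln(d+L)$ and $\ln(L/\ln d)$ are both $\Theta(\ln L)$. For (c), use $L+d\ln d\le(d+L)\ln d$ and $\ln(d+L)=O\big(\ln d\cdot\ln(L/\ln d)\big)$. ∎

In particular, at the horizons in (b), regret $O(d\ln\ln T)$ is attainable exactly when $2+k/d\ge T^{\Omega(1/\ln\ln T)}$.

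## 7. Conclusions and Future Directions

The two factors in the bound $O(d^2\ln T)$ of Cohen et al. (2020) behave differently for a seller who publishes tariffs. The factor $d^2$ can be reduced to $d$ with a single tariff. The factor $\ln T$ survives every menu of up to $d\,e^{d/\ln T}$ tariffs. At long horizons it then shrinks only with the logarithm of the menu size, until the doubly logarithmic term takes over.

Several questions remain open. Our bounds can differ by a factor $\ln d$ for large menus at horizons below $d^d$. We have not analyzed the running time of MenuPricing. The lower bound uses the fact that the menu is public, so it does not cover a seller who draws a secret random menu. It also uses the rule that the cheapest tariff applies. It would be interesting to know which other families of short pricing formulas face a logarithmic barrier.
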